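\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\def\EE{\mathsf{E}}
\def\MM{\mathsf{M}}
\def\PP{\mathsf{P}}
\def\RR{\mathbb{R}}
\def\bX{\mathbf{X}}
\def\bA{\mathbf{A}}

\begin{document}

\title{Short proofs of the theorems on extreme occupation measures in Markov decision processes with a cemetery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
This paper deals with a Markov decision process (MDP) with Borel state and action spaces and a costless absorbing state (cemetery), whose occupation measures may be infinite. Piunovskiy and Zhang proved that a finite occupation measure is extreme exactly when a deterministic stationary strategy generates it. They deduced that a semicontinuous total cost problem with $J$ constraints is solved by a mixture of $J+1$ such strategies, provided that every infinite occupation measure makes one of the costs infinite. We give short proofs of both theorems in full generality. For the first, we tilt the law of the action at one step by a centred function and test the resulting occupation measure against the same function. This returns the variance of the action, which must therefore vanish. The second theorem then needs only compactness and a supporting hyperplane. As a by-product, we show that the proviso on infinite occupation measures can be dropped.

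\bigskip
\par\noindent\textbf{Keywords.} Markov decision process, Occupation measure, Extreme point, Constrained problem, Mixture

\bigskip
\par\noindent\textbf{AMS subject classification:} Primary 90C40; Secondary 90C25

\section{Introduction}\label{s0}

In the convex analytic approach to a Markov decision process (MDP), developed by Borkar \cite{Borkar} and presented in the books \cite{Altman,Piunovskiy}, each strategy is replaced by its occupation measure, so that the expected total costs become affine functions on a convex set. Two questions then arise. Which points of this set are extreme? How many of them must be mixed to solve a problem with $J$ constraints? The expected answers are: those generated by deterministic stationary strategies, and at most $J+1$.

For Borel state and action spaces, results of this kind were obtained for discounted models in \cite{FJN,Piunovskiy}. Feinberg and Rothblum \cite[Lemma 4.6, Theorem 9.2]{FR} treated absorbing models, in which every strategy reaches a cemetery in finite expected time. Piunovskiy and Zhang \cite{PZ} then answered both questions for models in which some occupation measures are infinite. Their two main results are Theorems \ref{t1} and \ref{t2} below. Later work has moved to other settings. Dufour and Prieto-Rumeau \cite{DP2,DP3} study absorbing and uniformly absorbing models on a measurable state space. L\'opez-Caro, Jonsson and Calvo-Fullana \cite{LJC} study nonstationary models, where the strategies being mixed are Markov rather than stationary.

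Our contribution is a simpler proof of the two theorems, which relies on no statement of \cite{PZ}. There are three simplifications.

First, one needs to know that a finite occupation measure is generated by the stationary strategy it induces. In \cite{PZ} this rests on an absolute continuity property, proved with an inductively constructed sequence of sets. We only look at the zero set of one harmonic function, the probability of never being absorbed.

Second, and mainly, one must show that a randomizing stationary strategy has a non-extreme occupation measure. Splitting the strategy in two is easy. The difficulty is to show that the two parts have different occupation measures, because the effects of the split at different times might cancel. In \cite{PZ}, one locates the first time at which the laws of the state differ and builds a separating function from a uniqueness lemma for the Poisson equation. Three further steps, through a zero-one property and $\varepsilon$-nets, produce the deterministic strategy. We regard the action as a number in $[0,1]$ and let $g$ be its deviation from its conditional mean given the state. We split by the densities $1\pm g$ at one step, and separate by the same function $g$. All the other steps contribute zero, so nothing can cancel, and the conditional mean is the required deterministic strategy. The whole argument is the identity (\ref{e5}).

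Third, the result on mixtures is derived in \cite{PZ} from a final topology on the occupation measures, the description in \cite{FS} of Pareto faces by chains of hyperplanes, and the main theorem of \cite{PZconvex} on programs in abstract convex spaces. None of these is needed here. We work with the set of all vectors in $\RR^{J+1}$ lying above some cost vector. This set is automatically closed, and there is no need to find a compact face in it.

Several ideas are borrowed. Changing a stationary strategy at a single step is the starting point in \cite{PZ}. For absorbing models, \cite[Lemma 2.7]{DP2} shows that an essential change of this kind alters the occupation measure, and two-sided local perturbations also appear in \cite{LJC}. Densities of the form $1\pm g$ are a classical tool for studying extreme measures, see \cite{Douglas}. Decomposing the cost vector in finite dimensions and lifting the extreme points follows \cite{FS,PZconvex}. The lifting is done by successive minimization, as in a standard proof of the Krein--Milman theorem.

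The identity (\ref{e5}) can be localized in the state variable. This yields Theorem \ref{t3}, which removes from Theorem \ref{t2} the assumption on infinite occupation measures and, to our knowledge, is new. Its proof uses the idea of Dufour, Horiguchi and Piunovskiy \cite{DHP} of setting aside the states from which all costs can be avoided. Theorems \ref{t1} and \ref{t2} do not depend on it.

Section \ref{s1} introduces the model, and Section \ref{s2} lists the standard facts that we quote. The results on extreme points and on mixtures are stated in Sections \ref{s3} and \ref{s4}, and Section \ref{s5} concludes. All lemmas and theorems are proved in the appendix.

\section{Description of the model}\label{s1}

We use the model of \cite{PZ}, which has the following ingredients.
\begin{itemize}
\item States belong to $\bX_\Delta=\bX\cup\{\Delta\}$ and actions to $\bA$. Here $\bX$ and $\bA$ are nonempty Borel subsets of Polish spaces, and the cemetery $\Delta$ is an isolated point.
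\item Transitions follow a stochastic kernel $p(dy|x,a)$ on $\bX_\Delta$ given $\bX_\Delta\times\bA$, with $p(\{\Delta\}|\Delta,a)=1$.
\item The costs are measurable functions $r_0,\dots,r_J:\bX\times\bA\to[0,\infty]$, where $J\ge0$.
\end{itemize}
The initial state $x_0\in\bX$ is fixed and omitted from the notation. Numerical functions on $\bX$ or $\bX\times\bA$, including the costs, are extended by zero at $\Delta$.

\begin{definition}[Strategy]
A strategy $\pi=\{\pi_n\}_{n\ge1}$ consists of stochastic kernels $\pi_n(da|x_0,a_1,\dots,x_{n-1})$ on $\bA$, which select a fixed action $\hat a$ when $x_{n-1}=\Delta$. If $\pi_n=\sigma(da|x_{n-1})$ for one kernel $\sigma$ and all $n$, the strategy is called stationary and denoted by $\sigma$. If, moreover, $\sigma(da|x)=\delta_{\varphi(x)}(da)$ for a measurable map $\varphi$, it is called deterministic stationary and denoted by $\varphi$.
\end{definition}

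The strategic measure $\PP^\pi$ is the unique law on $\Omega=(\bX_\Delta\times\bA)^\infty$ of a sequence $(X_0,A_1,X_1,A_2,\dots)$ in which $X_0=x_0$ and, given the preceding terms, $A_n$ has law $\pi_n$ and $X_n$ has law $p(\cdot|X_{n-1},A_n)$. We write $\EE^\pi$ for its expectation. The set $\mathcal P$ of strategic measures carries the weak topology, which is metrizable.

Given $d_1,\dots,d_J\in\RR$, the constrained problem is
\begin{equation}\label{e1}
\mbox{minimize } R_0(\PP^\pi)\quad\mbox{subject to}\quad R_j(\PP^\pi)\le d_j,\quad j=1,\dots,J,
\end{equation}
where $R_j(\PP^\pi):=\sum_{n\ge1}\EE^\pi[r_j(X_{n-1},A_n)]$. A strategy that meets the constraints is feasible, and its value is $R_0(\PP^\pi)$. We put $\vec R=(R_0,\dots,R_J)$ and compare vectors componentwise.

\begin{definition}[Semicontinuous MDP]
The MDP is semicontinuous if $\bA$ is compact, every $r_j$ is lower semicontinuous, and $(x,a)\mapsto\int_\bX f(y)p(dy|x,a)$ is continuous on $\bX\times\bA$ whenever $f$ is bounded and continuous on $\bX$.
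\end{definition}

\section{Preliminaries}\label{s2}

\begin{definition}[Occupation measures]
The occupation measure of $\pi$ is the measure $\MM^\pi$ on $\bX\times\bA$ such that
\begin{equation}\label{e2}
\int f\,d\MM^\pi=\sum_{n\ge1}\EE^\pi[f(X_{n-1},A_n)]
\end{equation}
for all measurable $f\ge0$. For $\PP=\PP^\pi$ it is also written $\MM_\PP$. The finite occupation measures form the set $\mathcal D^f$.
\end{definition}

If $\MM^\pi$ is finite, then (\ref{e2}) also holds for bounded measurable $f$ of either sign. Note that $R_j(\PP)=\int r_j\,d\MM_\PP$.

The proofs of Theorems \ref{t1} and \ref{t2} quote the following three standard propositions. Theorem \ref{t1} needs only the first.

\begin{proposition}\label{p1}
\begin{itemize}
\item[(a)] There is a measurable injection $u:\bA\to[0,1]$ with Borel range and measurable inverse.
\item[(b)] Each finite measure $\MM$ on $\bX\times\bA$ can be written as $\MM(dx\times da)=\sigma(da|x)\MM(dx\times\bA)$ with a stochastic kernel $\sigma$.
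\end{itemize}
\end{proposition}
\par\noindent\textit{Proof.} See \cite[Proposition 7.16, Corollary 7.27.2]{BS}. \hfill$\Box$

\begin{proposition}\label{p2}
\begin{itemize}
\item[(a)] The set $\mathcal P$ is convex.
\item[(b)] If the MDP is semicontinuous, then $\mathcal P$ is compact.
\item[(c)] If $f:\bX\times\bA\to[0,\infty]$ is lower semicontinuous, then so is $\PP\mapsto\int f\,d\MM_\PP$.
\end{itemize}
\end{proposition}
\par\noindent\textit{Proof.} For (a) see \cite[Theorem 8]{Piunovskiy}, and for (b) see \cite{Schal}. (Prescribing the action at $\Delta$ is a closed convex condition on $\PP$, so it affects neither statement.) For (c), the function $\sum_nf(X_{n-1},A_n)$ is nonnegative and lower semicontinuous on $\Omega$, hence an increasing limit of bounded continuous functions. \hfill$\Box$

\begin{proposition}\label{p3}
Let $w$ be a relative boundary point of a closed convex set $C\subseteq\RR^N$. Then $w$ lies in a closed convex set $C'\subset C$ of smaller dimension, all of whose extreme points are extreme in $C$.
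\end{proposition}
\par\noindent\textit{Proof.} Intersect $C$ with a supporting hyperplane at $w$ that does not contain $C$, see \cite[Theorem 11.6]{Rockafellar}. \hfill$\Box$

\section{Extreme finite occupation measures}\label{s3}

No continuity or compactness is assumed in this section.

\begin{lemma}\label{l1}
If $\MM\in\mathcal D^f$ and $\sigma$ is as in Proposition \ref{p1}(b), then $\MM=\MM^\sigma$.
\end{lemma}

The statement is \cite[Lemma 2]{PZ}. Versions for absorbing models are in \cite{Altman,DP1,FR}; see also \cite{LTB}. A direct proof is given in the appendix.

\begin{theorem}[{\cite[Theorem 1]{PZ}}]\label{t1}
The extreme points of $\mathcal D^f$ are exactly the finite occupation measures of deterministic stationary strategies.
\end{theorem}

\section{Form of an optimal strategy}\label{s4}

\begin{definition}[Mixture]
A mixture of strategies $\pi^1,\dots,\pi^L$ is a strategy whose strategic measure is $\sum_l\alpha_l\PP^{\pi^l}$, where $\alpha_l\ge0$ and $\sum_l\alpha_l=1$.
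\end{definition}

By Proposition \ref{p2}(a), a mixture exists for every choice of weights. Its occupation measure is $\sum_l\alpha_l\MM^{\pi^l}$.

\begin{theorem}[{\cite[Theorem 2]{PZ}}]\label{t2}
Assume that
\begin{itemize}
\item[(i)] the MDP is semicontinuous;
\item[(ii)] some feasible strategy has a finite value;
\item[(iii)] whenever $\MM^\pi$ is infinite, at least one of $R_0(\PP^\pi),\dots,R_J(\PP^\pi)$ is infinite.
\end{itemize}
Then some mixture of $J+1$ deterministic stationary strategies solves problem (\ref{e1}).
\end{theorem}

Assumption (iii) enters only in the last step of the proof. As pointed out in \cite{PZ}, it prevents the theorem from covering the general nonnegative cost model of \cite{DHP}. With one more classical fact from dynamic programming, that step can be carried out without it.

\begin{theorem}\label{t3}
The conclusion of Theorem \ref{t2} holds under assumptions (i) and (ii) alone.
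\end{theorem}

\section{Conclusion}\label{s5}

The characterization of extreme finite occupation measures comes down to one computation: tilting a stationary strategy at one step by the centred action $g$ changes the integral of $g$ by the expected conditional variance of the action at that step. The sufficiency of mixtures of $J+1$ deterministic stationary strategies then follows from compactness and elementary convexity in $\RR^{J+1}$. For semicontinuous models with nonnegative costs, it requires no absorption assumption.

\section{Appendix}

\par\noindent\textit{Proof of Lemma \ref{l1}.}
Let $\MM=\MM^\pi$ and $\mu(dx):=\MM(dx\times\bA)$. Consider the substochastic kernel $Q(dy|x):=\int_\bA p(dy|x,a)\sigma(da|x)$ on $\bX$. For measurable $f_1,f_2\ge0$ on $\bX$, conditioning on $(X_{n-1},A_n)$ and using (\ref{e2}) gives
\begin{equation}\label{e3}
\sum_{n\ge1}\EE^\pi[f_1(X_{n-1})f_2(X_n)]=\int_\bX f_1\cdot Qf_2\,d\mu .
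\end{equation}
Taking $f_1=1$ on $\bX$, we get $\mu=\delta_{x_0}+\mu Q$, and hence
\begin{equation}\label{e4}
\mu=\sum_{k=0}^{n-1}\delta_{x_0}Q^k+\mu Q^n,\qquad n\ge1.
\end{equation}
The functions $Q^n1$ decrease to a function $h:\bX\to[0,1]$ with $Qh=h$. Since $\mu$ is finite, the total mass of $\mu Q^n$ tends to $\int h\,d\mu$.

Integrating $h$ against $\mu=\delta_{x_0}+\mu Q$ gives $\int h\,d\mu=h(x_0)+\int h\,d\mu$, so $h(x_0)=0$. For $f_1=I\{h=0\}$ and $f_2=h$, the right-hand side of (\ref{e3}) is zero. Thus, $\PP^\pi$-a.s., $h(X_{n-1})=0$ implies $h(X_n)=0$. By induction $h(X_n)=0$ a.s.\ for all $n$, that is, $\int h\,d\mu=0$.

Now (\ref{e4}) yields $\mu=\sum_{k\ge0}\delta_{x_0}Q^k=\MM^\sigma(\cdot\times\bA)$. So $\MM$ and $\MM^\sigma$ have the same marginal on $\bX$ and the same kernel $\sigma$, and they coincide. \hfill$\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t1}.}
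Both directions use the following observation:
\begin{equation}
\mbox{if $\MM^\pi$ is concentrated on the graph of a measurable $\varphi:\bX\to\bA$, then $\PP^\pi=\PP^\varphi$.}\tag{$*$}
\end{equation}
Indeed, with $\varphi(\Delta):=\hat a$, we then have $A_n=\varphi(X_{n-1})$ $\PP^\pi$-a.s.\ for all $n$, so $\PP^\pi$ satisfies the conditions that define $\PP^\varphi$.

(a) Suppose that $\MM^\varphi\in\mathcal D^f$ is a convex combination, with positive weights, of two occupation measures. Both are concentrated on the graph of $\varphi$, so both equal $\MM^\varphi$ by $(*)$. Hence $\MM^\varphi$ is extreme.

(b) Let $\MM$ be extreme in $\mathcal D^f$. By Lemma \ref{l1}, $\MM=\MM^\sigma$ with $\sigma$ stationary. With $u$ from Proposition \ref{p1}(a), put
$$\bar u(x):=\int_\bA u(a)\sigma(da|x),\qquad g(x,a):=u(a)-\bar u(x),\qquad x\in\bX,\ a\in\bA,$$
and $G_k:=g(X_{k-1},A_k)$. Since $|g|\le1$ and $\int_\bA g(x,a)\sigma(da|x)=0$, both $(1\pm g(x,a))\sigma(da|x)$ are stochastic kernels.

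Fix $n\ge1$, and let $\pi^\pm$ use these kernels at step $n$ and $\sigma$ at all other steps. Then $d\PP^{\pi^\pm}=(1\pm G_n)\,d\PP^\sigma$, so $\MM^\sigma=\frac12(\MM^{\pi^+}+\MM^{\pi^-})$. In particular $\MM^{\pi^\pm}\in\mathcal D^f$, and extremality gives $\MM^{\pi^+}=\MM^\sigma$. The variable $G_k$ has mean zero under any strategy that uses $\sigma$ at step $k$. Therefore
\begin{equation}\label{e5}
0=\int g\,d\MM^\sigma=\int g\,d\MM^{\pi^+}=\sum_{k\ge1}\EE^{\pi^+}[G_k]=\EE^{\sigma}[(1+G_n)G_n]=\EE^\sigma[G_n^2].
\end{equation}
Summing over $n$ gives $\int g^2\,d\MM^\sigma=0$, so $u(a)=\bar u(x)$ for $\MM^\sigma$-almost all $(x,a)$. Put $\varphi(x):=u^{-1}(\bar u(x))$ if $\bar u(x)\in u(\bA)$, and $\varphi(x):=\hat a$ otherwise. Then $\varphi$ is measurable and $\MM^\sigma$ is concentrated on its graph, so $\MM=\MM^\varphi$ by $(*)$. \hfill$\Box$

\bigskip
For Theorem \ref{t2} we need a variant of the Minkowski--Carath\'eodory theorem for unbounded sets (compare \cite[Theorems 17.1 and 18.5]{Rockafellar}). It is proved by the classical induction.

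\begin{lemma}\label{l2}
Let $C\subseteq[0,\infty)^N$ be a closed convex set of dimension at most $k$, and let $v\in C$. Then $v\ge v'$ for some convex combination $v'$ of at most $k+1$ extreme points of $C$.
\end{lemma}
\par\noindent\textit{Proof.}
The point $e$ of $C$ nearest to the origin is extreme, because $|\cdot|^2$ is strictly convex. If $v\ge e$, as happens when $k=0$, take $v'=e$. Otherwise the ray from $e$ through $v$ leaves $[0,\infty)^N$. It therefore has a last point $w$ in $C$, and $v=(1-\lambda)e+\lambda w$ with $\lambda\in(0,1]$. The point $w$ is on the relative boundary of $C$. By Proposition \ref{p3} and induction on $k$, we have $w\ge w'$ for a convex combination $w'$ of at most $k$ extreme points of $C$. Take $v'=(1-\lambda)e+\lambda w'$. \hfill$\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t2}.}
Let
$$V:=\{v\in\RR^{J+1}:\ \vec R(\PP)\le v\mbox{ for some }\PP\in\mathcal P\}\subseteq[0,\infty)^{J+1}.$$
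This set is convex by Proposition \ref{p2}(a). It is closed by Proposition \ref{p2}(b,c): if $\vec R(\PP_k)\le v_k\to v$, then a limit point $\PP$ of $\{\PP_k\}$ satisfies $\vec R(\PP)\le v$.

\underline{Step 1.} We show that it suffices to write each extreme point of $V$ as $\vec R(\PP^\varphi)$ with $\varphi$ deterministic stationary.

By (ii) and the closedness of $V$, there is a least $t$ such that $v^*:=(t,d_1,\dots,d_J)\in V$. No feasible strategy has a value below $t$, so every strategy with $\vec R\le v^*$ is optimal. The set $V$ has dimension $J+1$, and $v^*$ lies on its boundary. Proposition \ref{p3} and Lemma \ref{l2} with $k=J$ give extreme points $e_l$ of $V$ and convex weights $\alpha_l$ such that $\sum_{l=1}^{J+1}\alpha_le_l\le v^*$. If $e_l=\vec R(\PP^{\varphi_l})$, then the mixture of $\varphi_1,\dots,\varphi_{J+1}$ with these weights is optimal.

\underline{Step 2.} Fix an extreme point $e$ of $V$ and open sets $U_1,U_2,\ldots\subseteq\bX\times\bA$. Put $K_0:=\{\PP\in\mathcal P:\vec R(\PP)\le e\}$, and let $K_i$ be the set of minimizers of $\PP\mapsto\MM_\PP(U_i)$ on $K_{i-1}$. By Proposition \ref{p2}(b,c), these nested sets are nonempty and compact, so $K:=\bigcap_iK_i\ne\emptyset$. For $\PP\in K_0$, the points $\vec R(\PP)$ and $2e-\vec R(\PP)$ lie in $V$ and have midpoint $e$. Hence $\vec R=e$ on $K_0$. We claim that
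\begin{equation}\label{e6}
\PP\in K,\quad \PP',\PP''\in\mathcal P,\quad \MM_\PP=\tfrac12(\MM_{\PP'}+\MM_{\PP''})\quad\Longrightarrow\quad\PP',\PP''\in K.
\end{equation}
Indeed, $\vec R(\PP')$ and $\vec R(\PP'')$ have midpoint $e$. So they are finite, lie in $V$, and equal $e$, which gives $\PP',\PP''\in K_0$. If $\PP',\PP''\in K_{i-1}$, then $\MM_{\PP'}(U_i)$ and $\MM_{\PP''}(U_i)$ are both at least their average $\MM_\PP(U_i)$. So both equal it, and $\PP',\PP''\in K_i$.

\underline{Step 3.} Take for $\{U_i\}$ a countable base of $\bX\times\bA$ that contains the whole space and is closed under finite intersections. The measures $\MM_\PP$, $\PP\in K$, are finite by (iii) and agree on every $U_i$, so they are all the same measure. By (\ref{e6}), this measure is extreme in the convex set $\mathcal D^f$. By Theorem \ref{t1} it equals some $\MM^\varphi$, and so $e=\vec R(\PP^\varphi)$. \hfill$\Box$

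\bigskip
Both theorems of \cite{PZ} are now proved. The next known result is needed only for Theorem \ref{t3}.

\begin{proposition}\label{p4}
Let the MDP be semicontinuous and $r:=r_0+\dots+r_J$. Let $W_m(x)$ and $W(x)$ be the infima of the expected total cost $r$ from the initial state $x$, over $m$ steps and over the infinite horizon respectively. Then the functions $W_m$ are lower semicontinuous and increase to $W$, and some deterministic stationary strategy $\psi$ attains $W(x)$ for every $x$.
\end{proposition}
\par\noindent\textit{Proof.} See \cite[Proposition 8.6, Corollary 9.17.2]{BS}. \hfill$\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t3}.}
Only Step 3 above has to be replaced. The open sets $S_m:=\{x\in\bX:W_m(x)>1/m\}$ increase to $S:=\{x\in\bX:W(x)>0\}$. Since $W(x)=r(x,\psi(x))+\int W(y)p(dy|x,\psi(x))$, we have
\begin{equation}\label{e7}
r(x,\psi(x))=0\quad\mbox{and}\quad p(S|x,\psi(x))=0\qquad\mbox{for }x\notin S.
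\end{equation}
For any strategy $\pi$, conditioning on the history up to $X_k$ gives $\EE^\pi[W_m(X_k)]\le\sum_{i=k}^{k+m-1}\EE^\pi[r(X_i,A_{i+1})]$. Summing over $k\ge0$, we obtain $\MM^\pi(S_m\times\bA)\le m^2\int r\,d\MM^\pi$, which is finite when $\PP^\pi\in K_0$.

In Step 2, take for $\{U_i\}$ a countable base of $S\times\bA$ that contains every $S_m\times\bA$ and is closed under finite intersections. The measures $\MM_\PP$, $\PP\in K$, agree on every $U_i$ and are finite on every $S_m\times\bA$, so they coincide on $S\times\bA$.

Fix $\PP\in K$, and let $\mu$ be the restriction of $\MM_\PP(\cdot\times\bA)$ to $S$. Apply Proposition \ref{p1}(b) on $S_1$ and on each $S_{m+1}\setminus S_m$ to write $\MM_\PP(dx\times da)=\sigma(da|x)\mu(dx)$ on $S\times\bA$. Put $\sigma(\cdot|x):=\delta_{\psi(x)}$ for $x\notin S$, and let $Q$ be the transition kernel of $\sigma$ restricted to $S$. Counting only the transitions from $S$ to $S$, as in (\ref{e3}), gives $\mu\ge\delta_{x_0}|_S+\mu Q$. Hence $\mu\ge\sum_{k\ge0}(\delta_{x_0}|_S)Q^k$. By (\ref{e7}), under $\sigma$ the process never enters $S$ from outside, so this sum equals $\MM^\sigma(\cdot\times\bA)$ on $S$. Thus $\MM^\sigma\le\MM_\PP$ on $S\times\bA$. As $\sigma$ incurs no cost outside $S$, it follows that $\PP^\sigma\in K_0$, and then inductively that $\PP^\sigma\in K_i$ for all $i$.

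Define $g$, $G_n$, $\pi^\pm$ and $\varphi$ from $\sigma$ as in part (b) of the proof of Theorem \ref{t1}. By (\ref{e6}), $\PP^{\pi^+}\in K$, so $\MM^{\pi^+}$ and $\MM^\sigma$ are equal and finite on $S_m\times\bA$. The computation (\ref{e5}), with the integrand $g(x,a)I\{x\in S_m\}$ in place of $g$, gives $\EE^\sigma[G_n^2I\{X_{n-1}\in S_m\}]=0$ for all $m$ and $n$. Also $g(x,\psi(x))=0$ for $x\notin S$. Hence $\int g^2\,d\MM^\sigma=0$. By $(*)$, $\PP^\sigma=\PP^\varphi$, and so $e=\vec R(\PP^\varphi)$. \hfill$\Box$

\end{document}
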